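# Monte Carlo Tree Search With Abstraction Refining: Consistency for Control in Continuous Spaces and the Exact Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstraction refining extends Monte Carlo tree search (MCTS) to stochastic environments by merging each sampled state with its nearest neighbor in the tree, provided the two lie within a shrinking radius. Its existing guarantee covers only policy evaluation on finite state spaces and gives no rate. We show that the unmodified method converges almost surely to the optimal value and an optimal action in any finite-dimensional normed state space. This holds for every radius schedule, given almost everywhere continuous dynamics and a polynomial exploration bonus, such as that of PUCT. For radii of order $k^{-\alpha}$ with $0<\alpha<1$, Lipschitz values, dimension $D$, horizon $h$ and a suitably tuned bonus, we show that the worst-case error after $n$ iterations is $\Theta(n^{-\alpha/(1+\alpha D)^{h-1}})$. Three counterexamples show that none of continuity, finite dimension and the condition on the bonus can be dropped.

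## 1 Introduction

An agent with a simulator can improve its next decision by searching ahead, and MCTS [10] is a standard way of doing so. When transitions are continuous, however, a successor state is almost never sampled twice, and the search cannot get past its first level. Progressive widening [5] solves this problem by prescribing how many children a node may have. Abstraction refining, introduced by Sokota, Ho, Ahmad and Kolter [15], lets the distances between sampled states decide.

Sokota et al. prove that abstraction refining converges almost surely for policy evaluation in finite Markov reward processes. They point out that this does not cover control, for which progressive widening has guarantees [2]. It also does not cover the continuous problems that motivate the method. On a finite space, the radii eventually fall below the smallest distance between states, and abstraction stops. On a continuous space it never stops, and the children are a biased selection of the samples. It is not even clear that most iterations get past the first level.

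We make three contributions.

First, we prove consistency for both evaluation and control in finite-dimensional state spaces, with finite or discounted horizon and arbitrary radius schedules (Proposition 1). The main ingredient is a proof that the number of children is sublinear for every transition distribution and every schedule.

Second, we determine the method's worst-case convergence rate, with upper and lower bounds that match up to constants (Proposition 2).

Third, we show that consistency can fail on a countable subset of the line, on a compact subset of Hilbert space, and under UCT's logarithmic bonus (Proposition 3).

## 2 Background

Our Markov decision processes (MDPs) have a Borel state space $\mathcal S\subseteq\mathbb R^D$, with distances given by an arbitrary norm $|\cdot|$. This includes every finite metric space, since each embeds isometrically in $(\mathbb R^{|\mathcal S|},\ell_\infty)$. The finite action set $\mathcal A$, the uniformly bounded reward $\mathcal R_d(s,a)$ and the transition kernel $\mathcal T_d(\cdot\mid s,a)$ may depend on the depth $d$. All functions and kernels are Borel.

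Either the horizon $h$ is finite and the discount satisfies $\gamma\le1$, or $h=\infty$ and $\gamma<1$. The optimal value functions are $v_d$ and $q_d$, and the root state is $s_0$. A Markov reward process (MRP) is the case of one action.

We call an MDP **regular** if there are Borel sets $G_d$, with $s_0\in G_0$, such that for all $x\in G_d$ and all $a$:

- $\mathcal T_d(G_{d+1}\mid x,a)=1$;
- $s\mapsto\mathcal R_d(s,a)$ is continuous at $x$, and $s\mapsto\mathcal T_d(\cdot\mid s,a)$ is weakly continuous at $x$.

Thus discontinuities are allowed as long as they are hit with probability zero. Every finite MDP is regular.

### 2.1 Monte Carlo Tree Search

Every visit to a node produces a return. The first visit returns a bounded evaluation, such as a network output or an independent rollout, and ends the iteration. Later visits select an action and a child, and return the reward plus $\gamma$ times the child's return. Nodes at depth $h$ return zero. Let $B\ge1$ bound all returns and values in absolute value.

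At a given node, $V_n$ is the mean of the first $n$ returns. Likewise, $Q_k(a)$ is the mean of the first $k$ returns obtained with action $a$, and $Q_0(a)=0$. After $t$ selections, $k_a$ of which were $a$, the next action maximizes the index $Q_{k_a}(a)+b_a(t,k_a)$. Ties are broken in a fixed order.

The bonus $b_a(t,k)\in[0,\infty]$ may depend on the state and depth. It is **admissible** if, at each depth, there is a nondecreasing $\psi\to\infty$ such that
$$\min_{k\le\psi(t)}b_a(t,k)\to\infty,\qquad \max_{\delta t\le k\le t}b_a(t,k)\to0\quad\text{for every }\delta>0,$$
uniformly over states and actions. It is **polynomial** if $\psi$ can be taken to be a positive power of $t$.

The UCT bonus $c_0\sqrt{\log t/k}$ [10], read as infinite at $k=0$, is admissible. The PUCT bonus $c_0p_a\sqrt t/(1+k)$ [12, 14] is polynomial when the priors $p_a$ are bounded away from zero.

### 2.2 Abstraction Refining

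A **schedule** is a positive sequence $\epsilon_k$ decreasing to zero. A **power schedule** has the form $\epsilon_k=\kappa k^{-\alpha}$ with $\kappa,\alpha>0$.

Fix a node and an action with transition law $\mu$, and let $X_1,X_2,\dots$ be its stream of independent samples. In round $t$, the algorithm finds the child $c$ nearest to $X_t$, breaking ties by age. If $c$ has been selected $k$ times and $|X_t-c|<\epsilon_k$, then $c$ **absorbs** the sample and the selected child is $Y_t=c$. Otherwise, or if there are no children, $Y_t=X_t$ is **born** as a new child, which counts as its first selection.

After $n$ rounds, let $K_n$ be the number of children and $N_c$ the number of selections of $c$. Then
$$nQ_n(a)=n\mathcal R_d(s,a)+\gamma\sum_cN_cV_{N_c}(c).\tag{1}$$
The children and their counts depend only on the stream, so $Q_n(a)$ is defined regardless of when $a$ is selected. Given the stream, the children's return sequences are independent, and each is distributed as that of a search started at the child.

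## 3 Abstraction Refining in Continuous Spaces

### 3.1 Consistency

Call the transitions **diffuse** if, at each depth, there are $C,\sigma>0$ such that every transition law gives every ball of radius $\epsilon_k$ mass at most $Ck^{-\sigma}$. Under a power schedule, it suffices that one coordinate of the next state has a uniformly bounded density, as in the trap problem of [15].

**Proposition 1.** *Run abstraction refining on a regular MDP with any schedule and an admissible bonus. Assume at least one of the following:*

*(i) the bonus is polynomial;*

*(ii) the transitions are diffuse;*

*(iii) $\mathcal S$ is finite.*

*Then, almost surely, the root satisfies $V_n\to v_0(s_0)$ and $Q_k(a)\to q_0(s_0,a)$ for every $a$, and the fraction of its selections spent on suboptimal actions tends to zero. Under (i), for every $\eta>0$ there is $\tau>0$ with $\mathbb P(|V_n-v_0(s_0)|>\eta)=O(\exp(-n^\tau))$.*

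*Proof.* We first treat (i) and (ii). Call a sequence *rapid* if it is $O(\exp(-n^\tau))$ for some $\tau>0$. Let $H(d,\xi)$ be the following statement about nodes at depth $d$. For every $x\in G_d$ and $\eta>0$, there is a neighborhood $U$ of $x$ such that
$$\sup_{y\in U}\mathbb P\big(|V_n(y)-v_d(y)|>\xi+\eta\big)$$
is rapid in case (i), and tends to zero in case (ii). We show that $H(d+1,\xi)$ implies $H(d,\gamma\xi)$.

*Continuity.* Each $v_d$ is continuous at every point of $G_d$. For finite horizons this follows by backward induction, because weak convergence preserves integrals of bounded functions that are continuous almost everywhere under the limit. Discounted values are uniform limits of finite-horizon values.

*Localization.* Fix $x\in G_d$, an action $a$ and $\eta\in(0,1)$. Write $v=v_{d+1}$ and $\mu_y=\mathcal T_d(\cdot\mid y,a)$. Every $z\in G_{d+1}$ has a ball of radius $2r_z$ on which $v$ oscillates by at most $\eta$ and the conclusion of $H(d+1,\xi)$ holds. By separability, finitely many of the open balls of radius $r_z$ have a union $O$ with $\mu_x(O)>1-\eta$. Let $O'$ be the union of their doubles, and put
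$$p(k)=\sup_{c\in O'}\mathbb P\big(|V_k(c)-v(c)|>\xi+\eta\big).$$

Choose $m$ such that $\epsilon_m$ is below each of these finitely many $r_z$, and $p(k)\le\eta$ for all $k\ge m$. Put $\delta=\eta/(6m)$ and choose a bounded open $W$ with $\mu_x(W)>1-\delta$. By weak continuity, $\mu_y(O)>1-\eta$ and $\mu_y(W)>1-\delta$ for all $y$ in a neighborhood $U$ of $x$. All bounds below are uniform in $y\in U$.

*The selected states.* By Lemma 1 and Hoeffding's inequality, the following hold outside an event of exponentially small probability:

- $K_n\le\eta n/m$;
- at most $2\eta n$ samples fall outside $O$;
- $|\sum_{t\le n}v(X_t)-n\int v\,d\mu_y|\le\eta n$.

Condition on such a stream. Call round $t$ *typical* if $X_t\in O$ and $Y_t$ had already been selected at least $m$ times. At most $2\eta n+mK_n\le3\eta n$ rounds are atypical. In a typical round $|X_t-Y_t|<\epsilon_m$, so $Y_t\in O'$ and $|v(X_t)-v(Y_t)|\le\eta$. Hence
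$$\Big|\sum_cN_cv(c)-n\int v\,d\mu_y\Big|\le(2+6B)\eta n.\tag{2}$$

*The subtrees.* Call a child *mature* if it was selected in a typical round. Mature children lie in $O'$ and have $N_c>m$. The other children have total count at most $3\eta n$. Say that a mature child *fails* if $|V_{N_c}(c)-v(c)|>\xi+\eta$. Failures are conditionally independent, with probabilities at most $p(N_c)\le\eta$.

Take $\theta\in(0,1)$. By Hoeffding's inequality, the failing children with $N_c\le n^\theta$ have total count at most $2\eta n$, except with probability $\exp(-2\eta^2n^{1-\theta})$. It remains to exclude failing children with larger counts.

In case (i), take $\theta=1/2$. The probability of such a child is at most $n\sup_{k>\sqrt n}p(k)$, which is rapid.

In case (ii), put $k=\lceil\sqrt n\rceil$. A child born in round $s$ has count at most $k+\#\{s<t\le n:|X_t-X_s|<\epsilon_k\}$. Apply Hoeffding's inequality to the unconditioned stream, given $X_s$, and take a union bound over $s$. Except with rapid probability, every count is at most $k+Cn^{1-\sigma/2}+n^{3/4}$. For $\theta>\max(3/4,1-\sigma/2)$ and large $n$, no count then exceeds $n^\theta$.

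In both cases, except with rapid probability,
$$\Big|\sum_cN_c\big(V_{N_c}(c)-v(c)\big)\Big|\le(\xi+\eta+10B\eta)n.$$
Together with (1) and (2), this shows that
$$\sup_{y\in U}\mathbb P\big(|Q_n(a)-q_d(y,a)|>\gamma\xi+(3+16B)\eta\big)\quad\text{is rapid.}\tag{3}$$

*The induction.* Sum (3) over actions and over sample sizes at least $g(n)$, with $g$ as in Lemma 2. The sum tends to zero, and is rapid in case (i). Since $\eta$ is arbitrary, Lemma 2 gives $H(d,\gamma\xi)$.

If $h<\infty$, we start from $H(h,0)$. If $h=\infty$, then $H(d,2B)$ holds trivially for all $d$, and hence so does $H(d,2B\gamma^j)$ for all $j$. Either way, $H(d,0)$ holds for every $d$. At the root, (3) and the Borel–Cantelli lemma give $Q_k(a)\to q_0(s_0,a)$ almost surely. Lemma 2 gives the other almost sure claims.

*Case (iii).* Choose $m$ with $\epsilon_m$ below the smallest distance between states. Then $Y_t\ne X_t$ in at most $m|\mathcal S|$ rounds, so $N_c/n\to\mu(\{c\})$ almost surely, as in [15]. Suppose that $\limsup_n|V_n-v_{d+1}|\le\xi$ almost surely at every state. By (1) and Lemma 2, the corresponding bounds for $Q$ and $V$ hold at depth $d$ with $\gamma\xi$. We conclude as before. □

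The lemmas are proved in the appendix.

**Lemma 1.** *Fix a norm on $\mathbb R^D$, a schedule, a bounded Borel set $W$ and $\delta\in(0,1)$. There is $n_0$ such that, for every $n\ge n_0$ and every law $\mu$ with $\mu(W)\ge1-\delta$,*
$$\mathbb P(K_n>6\delta n)\le2\exp(-\delta^2n).$$

**Lemma 2.** *Fix a depth, an admissible bonus and $\eta>0$. There are a deterministic $n_0$ and a deterministic $g(n)\to\infty$ such that the following holds at every node of that depth after $n\ge n_0$ visits. Each action has been selected at least $g(n)$ times. If $|Q_k(a)-q(a)|\le\xi$ for all $a$ and all $k\ge g(n)$, then $|V_n-v|\le\xi+\eta$, and each action selected at least $\eta n$ times has $q(a)\ge v-2\xi-\eta$. For a polynomial bonus, $g$ grows like a positive power of $n$.*

**Corollary 1.** *Under the assumptions of Proposition 1, almost surely, both the most visited root action and the root action with the highest mean return are optimal for all large $n$. Moreover, abstraction refining converges almost surely in every regular MRP, for every schedule.*

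*Proof.* The first claim follows because there are finitely many actions and each is selected infinitely often. In an MRP the bonus has no effect, so we may take it to be polynomial. □

For finite $\mathcal S$, the second claim recovers Proposition 1 and Corollary 1 of [15].

### 3.2 Rate Analysis

Now let $\mathcal S\subseteq[0,1]^D$, let $2\le h<\infty$, and let $\epsilon_k=\kappa k^{-\alpha}$ with $0<\alpha<1$. Put
$$\rho=\frac1{1+\alpha D},\qquad\beta_d=\alpha\rho^{\,h-1-d}.$$
At depth $d$, use the bonus $c_0t^{1-\beta_d}/k$, read as infinite at $k=0$. Constants may depend on $D$, the norm, $h$, $|\mathcal A|$, $B$, $\kappa$, $\alpha$, $c_0$ and a Lipschitz constant $L>0$.

**Proposition 2.** *(a) If every $v_d$ is $L$-Lipschitz, then for all $p\ge1$ and $n\ge1$,*
$$\|V_n-v_0(s_0)\|_{L^p}\le C_p\,n^{-\alpha/(1+\alpha D)^{h-1}}.$$
*The same bound holds for the suboptimality of the most visited action.*

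*(b) For every large $n$, there is an MRP on $[0,1]^D$, with $\gamma=1$, $L$-Lipschitz values and exact evaluations, for which*
$$\mathbb EV_n-v_0(s_0)\ge C^{-1}n^{-\alpha/(1+\alpha D)^{h-1}}.$$

*Proof.* (a) For a node at depth $d$, let $E_n=\max_{k\le n}k|V_k-v_d|$. We prove by backward induction that $\|E_n\|_{L^p}\le C_pn^{1-\beta_d}$ for all $p$, uniformly over states. By Lemma 4, it suffices to prove this bound for $\max_{k\le n}k|Q_k(a)-q_d(a)|$. At depth $h-1$, that quantity is zero.

For $d\le h-2$, write $v=v_{d+1}$ and $\beta=\beta_{d+1}\le\alpha$. By (1), the quantity is at most
$$\max_{k\le n}\Big|\sum_{t\le k}\Big(v(X_t)-\int v\,d\mu\Big)\Big|+L\sum_{t\le n}|X_t-Y_t|+\sum_cE_{N_c}(c).$$
The first term has $L^p$ norm $O(\sqrt n)$ by the inequalities of Doob and Hoeffding. This suffices because $\beta_d\le\alpha\rho<1/2$.

The second term is at most $L\sum_c\sum_{k<N_c}\epsilon_k\le C\sum_cN_c^{1-\beta}$. Given the stream, the third has $L^p$ norm at most $C_p\sum_cN_c^{1-\beta}$, by Minkowski's inequality and the induction hypothesis. Concavity and Lemma 3 give
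$$\sum_cN_c^{1-\beta}\le K_n^\beta n^{1-\beta}\le Cn^{1-\rho\beta}=Cn^{1-\beta_d},$$
which completes the induction. The most visited action has at least $(n-1)/|\mathcal A|$ selections, so the last bound of Lemma 4 controls its suboptimality.

(b) Let the states at depths $1,\dots,h-2$ be uniform on the cube, independently of their parents. Write $N(u)$ for the number of samples drawn at node $u$ during $n$ iterations. Let $P_i$ be the number of nodes at depth $i$, and let $Z_i=\mathbb E\sum_{u\text{ at depth }i}N(u)^2$. For $i<h-2$, Lemma 3 and the inequalities of Hölder and Jensen give
$$P_{i+1}\le CP_i^\rho n^{1-\rho},\qquad Z_{i+1}\le CZ_i^\rho n^{1-\rho}.$$
Since $P_0=1$ and $Z_0\le n^2$, we obtain $P_i\le Cn^{1-\rho^i}$ and $Z_i\le Cn^{1+\rho^i}$ for $i\le h-2$.

Put $M=n^{\rho^{h-2}}$. The nodes at depth $h-2$ draw $n-\sum_{i\le h-2}P_i=n-o(n)$ samples in total. Those with $N(u)<M/A$ draw at most $P_{h-2}M/A\le Cn/A$. Those with $N(u)>AM$ draw at most $Z_{h-2}/(AM)\le Cn/A$ in expectation. So, for a large constant $A$, the nodes with $N(u)\in[M/A,AM]$ draw at least $n/2$ samples in expectation.

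Take $\nu$, $f$ and $r$ from Lemma 5. Use $\nu$ for the transition into depth $h-1$. Let the reward be $Lf$ at that depth and zero elsewhere. All earlier values equal the constant $Lr/10$.

Returns are nonnegative, and $N(u)$ is independent of the stream at $u$. Therefore $\mathbb E[nV_n]\ge(Lr/3)(n/2)$. The bias is at least $Lr/15$, and $r\asymp M^{-\alpha\rho}=n^{-\beta_0}$. □

**Lemma 3.** *For every sequence of samples in $[0,1]^D$, we have $K_n\le Cn^{1-\rho}$. For independent uniform samples, $\mathbb E\sum_cN_c^2\le Cn^{1+\rho}$.*

**Lemma 4.** *Let a node use the bonus $c_0t^{1-\beta}/k$ with $0<\beta<1$. Suppose that, for each $a$, $\max_{k\le n}k|Q_k(a)-q(a)|$ is $O(n^{1-\beta})$ in every $L^p$, $p<\infty$. Then so are $\max_{k\le n}k|V_k-v|$ and $\sum_aN_a(v-q(a))$, where $N_a$ counts the selections of $a$ in $n$ visits. The new constants depend only on the old ones and on $p,\beta,c_0,B,|\mathcal A|$.*

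**Lemma 5.** *Fix $A\ge1$. For every large $M$, there are $r\asymp M^{-\alpha\rho}$, a law $\nu$ on $[0,1]^D$ and a 1-Lipschitz $f:[0,1]^D\to[0,r]$ with $\int f\,d\nu=r/10$, such that a stream from $\nu$ satisfies*
$$\mathbb E\sum_{t\le N}f(Y_t)\ge rN/3\qquad\text{for all integers }N\in[M/A,AM].$$

When $(h-2)D>1$, differentiating the exponent shows that the best choice in $(0,1)$ is $\alpha=1/((h-2)D)$. The resulting exponent is asymptotic to $1/(ehD)$ as $h\to\infty$.

## 4 Counterexamples

We give three examples, each of which removes one hypothesis of Proposition 1. All have $\gamma=1$.

**Proposition 3.** *(a) For every power schedule, there is an MRP on a countable compact subset of $\mathbb R$, with exact evaluations and value $1/2$, in which $V_n\to0$ with probability at least $1/5$.*

*(b) For every schedule, there is an MRP on a compact subset of $\ell^2$, with zero rewards, state-independent transitions and bounded evaluations, in which $\limsup K_n/n=\limsup V_n=1$ almost surely at the root.*

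*(c) For every power schedule and every UCT constant, there is a regular MDP on a countable compact subset of $\mathbb R$ in which $\liminf V_n<v_0(s_0)$ with probability at least $1/5$.*

**An Atom That Never Enters the Tree** To prove (a), let $y_j=u(-1/4)^j$ for $j\ge1$, where $u\in(0,1)$ is small. Put $\mu(\{0\})=1/2$ and $\mu(\{y_j\})=1/(2j(j+1))$.

Suppose that the children are $y_1,\dots,y_j$ and that $y_j$ has just been born. Write $s=|y_j|$. Every remaining point has $y_j$ as its nearest child. The point $y_{j+1}$ is at distance $5s/4$ from it, and all other remaining points are within $65s/64$. So no birth occurs until the count $k$ of $y_j$ enters the window
$$65s/64<\epsilon_k\le5s/4,$$
which it almost surely does. Within this window, only $y_{j+1}$ can be born.

For small $u$, the window contains $w_j\ge C^{-1}(4^j/u)^{1/\alpha}$ counts. It passes without a birth with probability at most $\exp(-w_j\mu(\{y_{j+1}\}))$. Choose $u$ so that these probabilities sum to less than $1/5$. Since $X_1=y_1$ with probability $1/4$, there is an event $\mathcal E$ of probability at least $1/5$ on which $y_1,y_2,\dots$ are born in order and $0$ is never born.

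Take $h=2$ and root transition $\mu$. Let the only reward be $\mathbf 1\{s=0\}$ at depth one. This proves (a).

For later use, let $t_j$ be the round in which $y_{j+1}$ is born, and let $n_j$ be the count of $y_j$ at that time. On $\mathcal E$ we have $n_j\asymp4^{j/\alpha}$. Each zero is absorbed by the newest child, so the first $t_j$ samples contain at most $\sum_{i\le j}n_i\le Cn_j$ zeros. By the strong law of large numbers, there is a constant $\omega>0$ such that, almost surely on $\mathcal E$,
$$n_j\ge\omega t_j\quad\text{for all large }j.\tag{4}$$

**One-Step Search in Hilbert Space** To prove (b), start with $r_1=J_1=1$. Given $r_j$ and $J_j$, choose $m_j$ with $\epsilon_{m_j}\le r_j$. Choose $n_j$ so large that $\ell_j=\lceil e^2\sqrt{n_jJ_j}\rceil$ satisfies $\ell_j\ge j$ and $m_j\ell_j\le n_j/j$. Then put
$$M_j=2^jn_j^2,\qquad J_{j+1}=J_jM_j,\qquad r_{j+1}^2=r_j^2/(8M_j).$$
Let the vectors $u_{j,i}$ be orthonormal, and let the $I_j$ be independent and uniform on $\{1,\dots,M_j\}$. The transition law is that of
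$$X=\sum_jr_j\sqrt{1+I_j/M_j}\;u_{j,I_j}.$$
Its support is a continuous image of a product of finite sets, and so is compact.

Fix $j$, and call $(I_1,\dots,I_{j-1})$ the class of a sample. There are $J_j$ classes. Except with probability $2^{-j}$, the first $n_j$ samples have distinct values of $I_j$. The squared distance between two of them is then the sum of three terms:

- a term depending only on their classes;
- $r_j^2\big(2+(I_j+I_j')/M_j\big)$;
- a nonnegative remainder of at most $4\sum_{i>j}r_i^2<r_j^2/M_j$.

All distances exceed $r_j$, so each child absorbs at most $m_j$ of these samples. Moreover, a nearest child always has the smallest $I_j$ among the current children of its class. Hence, among children that absorb anything, $I_j$ decreases with birth order within each class.

By Lemma 0 of the appendix, there are fewer than $\ell_j$ such children, except with probability $e^{-2j}$. By Borel–Cantelli, almost surely $K_{n_j}\ge(1-1/j)n_j$ for all large $j$. Taking $h=2$ and the constant evaluation $1$ gives $1\ge V_{n+1}\ge K_n/(n+1)$, which proves (b).

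**Control With UCT** To prove (c), add isolated states $1$ and $2$ to the space in (a). Take $h=5$ and zero evaluations. The root has one action, with no reward and transition law $\mu$.

At depths $d=1,2,3$, each of the original states offers two actions. *Stop* pays $z_d=0.8-0.2d$ and moves to state $2$. *Go* pays nothing. At depths one and two, it moves to $0$. At depth three, it moves to $1$ with probability $p$ and to $2$ otherwise. States $1$ and $2$ are absorbing, and the only other reward is $1$, paid at state $1$ at depth four.

Choose $p<1$ with $p>\max(0.6,\,1-0.4\omega)$. The optimal value is $p$. Rewards and transitions are locally constant, so the MDP is regular.

Put $\phi(n)=\lceil25c_0^2\log n\rceil+1$. Suppose that the first $\phi(n)$ returns of *go* at a depth-$d$ node are at most $z_d-0.2$. Once *go* has been selected $\phi(n)$ times, its index stays below $z_d$ for the rest of the first $n$ visits. The first $n$ returns of that node are therefore at most $z_d$.

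Apply this observation three times. The first $n$ returns of a depth-one node are all at most $0.6$ with probability at least $(1-p)^{\phi(\phi(\phi(n)))}$, which exceeds $1/\log n$ for large $n$.

Condition on a root stream in $\mathcal E$, with $n_j$ and $t_j$ as in (4). The events that the first $n_j$ returns of $y_j$ are all at most $0.6$ are independent, and their probabilities are $\Omega(1/j)$. By the second Borel–Cantelli lemma, infinitely many of them occur. All returns are at most $1$, so (4) gives $V_{t_j+1}\le1-0.4\omega<p$ infinitely often. □

## 5 Closing Discussion

**On The Distance Function** Sokota et al. argue informally that shrinking radii make the tree both wide and deep. Consistency requires more, namely that only a vanishing fraction of samples become new children. Lemma 1 establishes this for every finite-dimensional norm, while Proposition 3(b) shows that compactness alone is insufficient. Proposition 3(a) shows that the finite-state theorem of [15] does not extend even to countable spaces without some link between distance and value.

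**Related Work** To our knowledge, [15] contains the only earlier guarantee for abstraction refining. Auger et al. [2] prove consistency of progressive widening for bounded horizons and arbitrary transition kernels. By Proposition 3(a), abstraction refining with a power schedule has no equally general guarantee. Kong and Indelman [11] obtain finite-time bounds for search that routes observations to Voronoi centers, under regularity and coverage assumptions. In both works, the number of children is prescribed by progressive widening, so the problem solved by Lemma 1 does not arise. Hostetler et al. [9] study other ways of refining abstractions during search.

Several of our tools come from earlier work. Depth-dependent polynomial bonuses, and induction that alternates between actions and transitions, follow Auger et al. [2] and Shah et al. [13]. The cone covering in Lemma 1 is due to Stone [16], in the measure form of Devroye et al. [7]. Lemma 0 is the classical first-moment bound for monotone subsequences [8], applied to several classes at once. Dasgupta and So [6] study the related problem of nearest neighbor consistency on dependent sequences.

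Our Hilbert space example uses a product construction in the spirit of Preiss's example, as presented in [3]. The chain in Proposition 3(c) adapts that of Coquelin and Munos [4] and exploits the slowly decaying tails of UCB noted by Audibert et al. [1].

**Summarizing Remarks** Abstraction refining is consistent for control in regular finite-dimensional problems under polynomial bonuses, and under UCT when transitions are diffuse or the state space is finite. With the tuned bonus, its worst-case exponent on Lipschitz problems is exactly $\alpha/(1+\alpha D)^{h-1}$. This exponent describes the algorithm; we do not claim that it is optimal among planners. The counterexamples show that each hypothesis is needed in general, but they do not characterize every problem on which the method converges.

## A Appendix

### A.1 Proofs

**Lemma 0.** *Let $X_1,\dots,X_n$ be independent and identically distributed. Assign to each point, by fixed Borel maps, one of $J$ classes and a real score. Call a set of indices descending if, within each class, its scores strictly decrease with the index. The probability that a descending set of size $\ell$ exists is at most $(e^2nJ/\ell^2)^\ell$.*

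*Proof.* Fix $\ell$ indices and condition on their classes, with $\ell_i$ indices in class $i$. By exchangeability within classes, the set is descending with probability at most $\prod_i1/\ell_i!$. This is at most $J^\ell/\ell!$ by the multinomial theorem. Sum over the at most $n^\ell/\ell!$ index sets and use $\ell!\ge(\ell/e)^\ell$. □

**Proof of Lemma 1.** Partition the unit sphere into $\Gamma$ Borel sets of diameter at most $1/2$. For each $z$, this partitions $\mathbb R^D\setminus\{z\}$ into $\Gamma$ cones with apex $z$. Suppose that $x$ and $y$ lie in one cone and $|y-z|\le|x-z|$. Comparing both with the point of the segment $[z,x]$ at distance $|y-z|$ from $z$ gives
$$|x-y|\le|x-z|-\tfrac12|y-z|<|x-z|.\tag{5}$$

Put $q=\lfloor\delta^2n/(e^3(\Gamma+1))\rfloor$ and $a=\log(1/\delta)/q$. For large $n$, we have $a<1$ and $na$ is bounded. Fix $m$, independently of $n$ and $\mu$, such that $\Gamma na/m\le\delta$ for all large $n$.

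Let $r(x)$ be the least radius at which the closed ball around $x$ has mass at least $a$. The function $r$ is 1-Lipschitz, and the open ball of radius $r(x)$ has mass at most $a$. A set of $q$ independent samples misses the closed ball with probability at most $(1-a)^q\le\delta$. By Fubini's theorem, there is therefore a deterministic set $Z$ of at most $q$ points with
$$\mu\{x:\operatorname{dist}(x,Z)>r(x)\}\le\delta.$$

For any $c$, let $F(c)=\{x\ne c:|x-c|\le r(x)\}$. We claim that $\mu(F(c))\le\Gamma a$. Let $x\in F(c)$ lie in a given cone at $c$. By (5), the part of that cone within distance $|x-c|$ of $c$ lies in the open ball of radius $r(x)$ around $x$. It thus has mass at most $a$. These truncated cones are nested, and a countable increasing union of them covers the part of $F(c)$ in the cone. The claim follows.

Let $u_t$ be the distance from $X_t$ to the existing children, with $u_1=\infty$. Every birth has $u_t>0$ and is of at least one of the following types.

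1. **$X_t\notin W$ or $\operatorname{dist}(X_t,Z)>r(X_t)$.** Given the past, this has probability at most $2\delta$.

2. **$X_t\in W$ and $u_t\ge\epsilon_m$.** These points are $\epsilon_m$-separated in a bounded set, so their number is bounded independently of $n$ and $\mu$.

3. **$u_t<\epsilon_m$ and $u_t\le r(X_t)$.** The nearest child $c$ failed to absorb $X_t$, so its count exceeds $m$. Also $X_t\in F(c)$. There are at most $n/m$ children with such counts. Given the past, this type has probability at most $\Gamma na/m\le\delta$.

4. **$u_t>\operatorname{dist}(X_t,Z)$.**

By the Azuma–Hoeffding inequality, types 1 and 3 contribute at most $4\delta n$ births, except with probability $e^{-2\delta^2n}$.

For type 4, classify each point by its nearest $z\in Z$, with fixed tie-breaking, and by its cone at $z$. Treat $\{z\}$ as an additional cone. There are at most $(\Gamma+1)q$ classes. Use the distance to $Z$ as the score.

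Suppose that $s<t$ are births of type 4 in one class and $|X_s-z|\le|X_t-z|$. Then (5) gives $u_t\le|X_t-X_s|\le|X_t-z|$, and the same holds trivially in the class $\{z\}$. This contradicts the definition of type 4, so these births form a descending set. By Lemma 0 with $\ell=\lceil\delta n\rceil$, there are at most $\delta n$ of them, except with probability $e^{-\delta n}$.

Finally, type 2 contributes at most $\delta n$ births for large $n$. Adding the contributions proves the lemma. □

**Proof of Lemma 2.** After $t$ selections, some action has at least $t/|\mathcal A|$ of them. For large $t$, its last selection occurred after $t'\ge t/(2|\mathcal A|)$ selections, with count at least $t'/(2|\mathcal A|)$. Its index was then at most $B+1$. Any action with count at most $\psi(t')$ would have had a larger index. So all counts exceed $\psi(t/(2|\mathcal A|))$.

Put $\delta=\eta/(8B|\mathcal A|)$ and $g(n)=\psi(\delta n/(4|\mathcal A|))$. Let $n$ be large, and consider an action with $N_a\ge\delta n$ selections. At its last selection, its count was at least $\delta n/2$. Its bonus was therefore $o(1)$, and every action had count at least $g(n)$. An optimal action then had index at least $v-\xi$. One more return changes a mean by at most $2B/N_a$, so
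$$v-\xi-\eta/2\le Q_{N_a}(a)\le q(a)+\xi\le v+\xi.$$
This proves the claim about $q(a)$. The remaining actions and the initial evaluation contribute at most $2B(|\mathcal A|\delta+1/n)\le\eta/2$ to $|V_n-v|$, which proves the claim about $V_n$. □

**Proof of Lemma 3.** Put $m=\lceil n^\rho\rceil$. Births at distance at least $\epsilon_m$ from all earlier children number at most $C\epsilon_m^{-D}\le Cn^{1-\rho}$.

Charge every other birth to its nearest earlier child $c$. Then $N_c>m$, and the distance between them lies in $[\epsilon_{N_c},\epsilon_m)$. Two births charged to $c$ at distances in $[r,2r)$ are at least $r$ apart, because the later one is no closer to the earlier one than to $c$. By a volume comparison, there are at most $5^D$ such births. At most $1+\alpha\log_2(N_c/m)\le2N_c/m$ dyadic ranges are needed. Summing over $c$ bounds the charged births by $2\cdot5^Dn/m\le Cn^{1-\rho}$.

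If $N_c>2m$, at least half of the samples assigned to $c$ lie within $\epsilon_m$ of it. Therefore
$$\sum_cN_c^2\le2mn+4\,\#\{(s,t):s,t\le n,\ |X_s-X_t|<2\epsilon_m\}.$$
For uniform samples, the expectation is at most $2mn+4n+Cn^2\epsilon_m^D\le Cn^{1+\rho}$. □

**Proof of Lemma 4.** Put $\lambda=(1+\beta)/2$. For each power of two $N$, let
$$W_N=\max_a\max_{1\le k\le N}N^\beta(k/N)^\lambda|Q_k(a)-q(a)|.$$
The range $N2^{-i-1}<k\le N2^{-i}$ contributes $O(2^{-i(\lambda-\beta)})$ in $L^p$. So $W_N$ is bounded in every $L^p$, uniformly in $N$.

Suppose that $a$ is selected with count $k\ge1$ after $t\in(N/2,N]$ selections. Every action has then been tried. Comparing its index with that of an optimal action gives
$$v-q(a)\le W_NN^{\lambda-\beta}k^{-\lambda}+\frac{c_0t^{1-\beta}}k+\sup_{x>0}\big(W_NN^{\lambda-\beta}x^\lambda-c_0t^{1-\beta}x\big).$$
We have $\sup_{x>0}(ux^\lambda-wx)\le u^{1/(1-\lambda)}w^{-\lambda/(1-\lambda)}$, so the supremum above is at most $CW_N^{1/(1-\lambda)}N^{-\beta}$. Multiplying by $k\le N$ yields
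$$k(v-q(a))\le C(1+W_N)^{1/(1-\lambda)}N^{1-\beta}.$$

Apply this at the last selection of $a$, where $k=N_a-1$. Bound the right side by its sum over all powers of two $N\le2n$. Adding $2B$ per action for the remaining selection shows that $\sum_aN_a(v-q(a))$ is $O(n^{1-\beta})$ in every $L^p$. Finally,
$$\max_{k\le n}k|V_k-v|\le2B+\sum_a\max_{k\le n}k|Q_k(a)-q(a)|+\sum_aN_a(v-q(a)).\qquad\square$$

**Proof of Lemma 5.** Choose $\Lambda\ge1$ so large that $\zeta=(2\Lambda)^{-1/\alpha}\le1/(120A^2)$. For a constant $C_0$, put
$$m=\lceil C_0M^\rho\rceil,\qquad r=\epsilon_m,\qquad J=\lceil2AM/m\rceil.$$
For large $M$, we have $Jm\le3AM$.

A *cluster* consists of four collinear points: two *inner* points at offsets $\pm\Lambda r$ from a center, and two *outer* points at offsets $\pm(\Lambda+1)r$. The two points on one side form a *pair*. Place $J$ clusters in the cube, separated by more than their diameter. There is room for $C^{-1}(\Lambda r)^{-D}$ clusters, which is of order $C_0^{\alpha D}M^{1-\rho}$, while $J\le3AM^{1-\rho}/C_0$. So a large $C_0$ suffices.

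Let $\nu$ give each pair mass $1/(2J)$, one tenth of which is on its outer point. Let $f$ be the distance to the set of inner points, truncated at $r$. Then $\int f\,d\nu=r/10$.

Fix $N\in[M/A,AM]$. Call an absorption *long* if it occurs at distance at least $2\Lambda r$. Every absorption between different pairs is long. A long absorption requires a count below $\zeta m$, so each child makes at most $\zeta m$ of them. Their total number is at most $4J\zeta m\le N/10$.

Each pair receives $N/(2J)\in[m/(6A^2),m/4]$ samples in expectation. By Chernoff's bound and a union bound, with probability $1-o(1)$, every pair receives between $0.9N/(2J)$ and $m/2$ samples.

Consider a cluster and its first child $c$. Let $x$ and $y$ be the inner and outer points of the opposite pair. Once $c$ exists, every sample in the cluster has its nearest child in the cluster. No further birth occurs there until the count $k$ of $c$ enters the window
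$$|c-x|<\epsilon_k\le|c-y|.$$
This window contains $\Omega(m)$ counts. Within it, $c$ cannot absorb samples from other clusters, and only $y$ can be born in this cluster. Each sample in the cluster equals $y$ with probability $1/20$. So the count passes the window without $y$ being born with probability $e^{-\Omega(m)}$. With probability $1-o(1)$, this happens in no cluster.

Suppose that both high-probability events hold. If $y$ is born, its count remains at most $m/2+\zeta m<m$. Its radius therefore exceeds $r$, and it absorbs every later sample at $x$. Whether or not $y$ is born, every sample in the pair $\{x,y\}$ either selects $y$ or undergoes a long absorption. In a cluster with no child, all samples undergo long absorptions.

Counting one pair from each cluster, outer points are selected at least $0.45N-0.1N=0.35N$ times. The error probabilities are uniform in $N$, so the expected number of such selections is at least $N/3$ for large $M$. Since $f=r$ on outer points, the lemma follows. □
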